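# GLOBAL CURVATURE OF STARS AND TREES: SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperbolic spaces are a common target for embedding tree-like data. Prokhorenkova, Samosvat and van der Hoorn showed that even a star has no finite optimal curvature: its optimal distortion is of order $1/\sqrt{-c}$ as the curvature $c$ tends to $-\infty$. We give a short proof of this theorem, with explicit constants valid in every dimension $d\ge 2$. The lower bound comes from cutting one corner, and the upper bound from one inequality for $\sinh$. We also give a short proof of their bound on the curvature needed to embed a tree perfectly. It consists of adding two instances of the law of cosines, and it yields a better constant than theirs.

## 1 INTRODUCTION

The quality of a graph embedding depends on the geometry of the target space. To describe this dependence, Prokhorenkova et al. (2020) defined the *global curvature* of a graph as the constant curvature that minimizes a given embedding loss. They studied it for two kinds of loss, distortion and threshold-based, on several basic graphs.

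In this paper, we take as the main result their Theorem 4.1, which determines the order of the optimal distortion of a star, and we prove it in full. The original proof reduces to a weighted three-leaf problem and then studies a triangle with three unknown sides in several limiting regimes. Our observation is that it suffices to look at a small *isosceles* triangle at the center of the star, whose legs we may choose ourselves. This removes the weights, the perturbation parameters and all asymptotic estimates.

We also treat their Theorem 4.3 on perfect embeddings of trees. Here we show that the hyperbolic cosine of the rescaled distance from a node is convex along every path leaving that node. This proves the existence of the embedding, the curvature bound and the monotonicity statements. One further clause of Theorem 4.3, that the admissible curvatures form exactly an open half-line, is not proved here (see Section 3.2.2).

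The proofs use no result of the original paper. Their only geometric inputs are the law of cosines and the triangle inequality.

## 2 BACKGROUND AND RELATED WORK

**Graph embeddings** Let $G$ be a connected graph with shortest path metric $d_G$. Let $f$ map its nodes to the $d$-dimensional spherical, Euclidean or hyperbolic space of curvature $c$, whose metric we denote by $\rho$. We always assume $d\ge2$, as the original constructions do. The *relative error* of a pair of distinct nodes $u,v$ is
$$\frac{|\rho(f(u),f(v))-d_G(u,v)|}{d_G(u,v)}.$$
For finite $G$, the *distortion* $D(f)$ is the average relative error over all unordered pairs. We call $f$ *perfect* if distinct nodes $u,v$ are adjacent exactly when $\rho(f(u),f(v))\le 1$.

**Stars** Placing the leaves evenly on a circle is the standard construction. It is used by Prokhorenkova et al. (2020), and low-distortion embeddings of the three-leaf star also appear in (Bachmann et al., 2020; Katsman & Gilbert, 2024). For the lower bound, we keep the original starting point: among three directions, two form an angle of at most $2\pi/3$. Shortening a path by cutting a corner is a classical device of metric geometry.

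**Trees** The tree embedding we use, with equal edges and equal angles, is due to Kleinberg (2007) and Sarkar (2011); see also Sala et al. (2018). Their arguments confine subtrees to disjoint regions, using a tiling by ideal polygons or nested cones. Prokhorenkova et al. (2020) instead place the levels of the tree on concentric circles and estimate the growth of the radii.

The condition on lengths and angles that we obtain is not new. It corresponds to Kleinberg's tiling, and it is a known criterion for a broken geodesic to be embedded (see, e.g., Buser & Parlier, 2026). It is a discrete counterpart of the fact that curves of small geodesic curvature are quasi-geodesics (see, e.g., Leininger, 2004). Our contribution is its derivation from a three-term inequality, which needs no tiling, cones or separation argument.

## 3 GLOBAL GRAPH CURVATURE

### 3.1 DEFINITION

Let $D_{opt}(G,d,c)=\inf_f D(f)$. The *distortion-based curvature* $C_d^{dist}(G)$ is the value of $c$ that minimizes $D_{opt}(G,d,c)$. It equals $-\infty$ if the infimum over $c$ is approached only as $c\to-\infty$.

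If $G$ has a perfect $d$-dimensional embedding for some curvature, its *threshold-based curvature* $C_d^{thr}(G)$ is the set of all such curvatures.

### 3.2 THEORETICAL ANALYSIS

#### 3.2.1 STAR $S_n$

Let $S_n$ be the star with $n\ge3$ leaves.

**Distortion-based curvature** The following is Theorem 4.1 of Prokhorenkova et al. (2020) with explicit constants (see Appendix B.1 for the proof).

**Theorem 3.1.** *For all $n\ge 3$, $d\ge2$ and $c\in\mathbb R$,*
$$D_{opt}(S_n,d,c)\ \ge\ \frac{1}{72\,n\sqrt{\max(1,-c)}},$$
*and for all $c<0$,*
$$D_{opt}(S_n,d,c)\ \le\ \frac{\log (n/2)}{\sqrt{-c}}.$$
*Thus, for fixed $n$ and $d$, the optimal distortion is bounded away from zero when $c$ is bounded below, and it is $\Theta(1/\sqrt{-c})$ as $c\to-\infty$. In particular, $C_d^{dist}(S_n)=-\infty$.*

The intuition is that a space of curvature $c<0$ looks Euclidean up to scale $1/\sqrt{-c}$. Some path between two leaves turns sharply at the center, and cutting the corner at that scale saves a length of the same order. In the graph, no such saving is possible.

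#### 3.2.2 TREE $T_b$ WITH BRANCHING FACTOR $b$

Let $T_b$, $b\ge2$, be the infinite tree in which every node has degree $b+1$.

**Threshold-based curvature** Let $C(b,d)$ be the supremum of all $C$ such that $(-\infty,C)\subseteq C_d^{thr}(T_b)$. The next theorem is proved in Appendix B.2.

**Theorem 3.2.** *For every $d\ge 2$, the tree $T_b$, and hence each of its subtrees, has a perfect embedding whenever*
$$c\le-\Big(2\log\cot\frac{\pi}{2(b+1)}\Big)^2 .$$
*It has none for $c\ge0$. The number $C(b,d)$ is non-decreasing in $d$, non-increasing in $b$, and satisfies $-(2\log b)^2\le C(b,d)\le 0$.*

The bound in the original Theorem 4.3 is
$$C(b,2)\ge-\Big(\frac{2\log b}{\gamma}\Big)^2,\qquad \gamma=2\operatorname{arccosh}\frac{\cosh 1}{\cosh (1/2)}-1\approx0.668 .$$
(The minus sign is missing from the statement there, but appears in its proof.) Since $\gamma<1$, Theorem 3.2 implies this bound.

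The original statement also asserts the equality $C_d^{thr}(T_b)=(-\infty,C(b,d))$, of which we have only the inclusion $\supseteq$. The original proof does not supply the other inclusion either. Its argument for stars keeps polar coordinates fixed while lowering the curvature, and in a deeper tree this stretches the non-radial edges. For general graphs, the admissible curvatures need not form an interval (Bläsius et al., 2026).

**Distortion-based curvature** The same inequality gives the low-distortion theorem of Sarkar (2011) for unweighted trees (see Appendix B.3).

**Proposition 3.3.** *For every $c<0$, there is an embedding of $T_b$ into the plane of curvature $c$ in which every pair has relative error at most $2\log(b+1)/\sqrt{-c}$.*

## 4 CONCLUSION

We derived both bounds on the distortion of a star from the formula for the base of an isosceles triangle. For trees, one convexity inequality gave both perfect reconstruction and low distortion. Whether the threshold-based curvature of $T_b$ is exactly a half-line is a question we leave open.

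## A GEOMETRICAL FACTS

Throughout the proofs, $\kappa=\sqrt{|c|}$.

**Law of cosines** Suppose that geodesic segments of lengths $x$ and $y$ leave a point at angle $\alpha\in[0,\pi]$, and let $z$ be the distance between their other ends. For $c<0$,
$$\cosh\kappa z=\cosh\kappa x\,\cosh\kappa y-\sinh\kappa x\,\sinh\kappa y\,\cos\alpha. \tag{1}$$

**Isosceles triangle** Put $x=y=r$ and $s=\sin(\alpha/2)$. Equation 1 becomes $\cosh\kappa z-1=(1-\cos\alpha)\sinh^2\kappa r$, that is,
$$\sinh\frac{\kappa z}{2}=s\sinh\kappa r. \tag{2}$$
In the same way, the Euclidean and spherical laws of cosines give $z/2=sr$ and $\sin(\kappa z/2)=s\sin\kappa r$, where $\kappa r\le\pi$ in the latter.

## B CURVATURE OF STARS AND TREES

We identify nodes with their images under the embedding.

### B.1 PROOF OF THEOREM 3.1 (DISTORTION-BASED CURVATURE FOR STARS)

**Upper bound** Place the leaves evenly on a circle of radius 1 around the center. Edges then have no error. Two leaves are at a distance $z\le2$ given by Equation 2 with $r=1$ and $1\ge s\ge\sin(\pi/n)\ge 2/n$. Since $s\le 1/s$,
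$$\sinh\frac{\kappa z}2=\frac{se^{\kappa}-se^{-\kappa}}2\ \ge\ \sinh(\kappa+\log s).$$
So their relative error is $1-z/2\le\log(1/s)/\kappa\le\log(n/2)/\kappa$.

**Lower bound** Fix any embedding and let
$$r=\frac1{2\sqrt{\max(1,-c)}}.$$
Take the center $v$ and any three leaves, and let $E$ be the sum of the relative errors of the six pairs among these four nodes. We claim that $E\ge r/12$.

If one of the three leaves is closer than $r$ to $v$, then $E>1/2$ and the claim holds. Otherwise, draw shortest geodesics from $v$ to the three leaves. Their unit directions satisfy $|u_1+u_2+u_3|^2\ge0$, so two of them have inner product at least $-1/2$. Say these lead to the leaves $v_1,v_2$. Their angle is at most $2\pi/3$, so $s\le\sqrt3/2$.

Let $z$ be the distance between the points at distance $r$ from $v$ on these two geodesics. Then $z\le 11r/6$ in each geometry:

- If $c=0$, then $z=2sr\le\sqrt3\,r$.
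- If $c>0$, then $\kappa r\le\pi$, and concavity of the sine gives $\sin(\kappa z/2)=s\sin\kappa r\le\sin(s\kappa r)$. As $\kappa z/2\le\pi/2$, we get $z\le 2sr\le\sqrt3\,r$.
- If $c<0$, then $\kappa r\le1/2$, and convexity of $\sinh$ gives $\kappa z/2\le\sinh(\kappa z/2)=s\sinh\kappa r\le 2s\kappa r\sinh\frac12$. So $z\le2\sqrt3\,r\sinh\frac12<1.81\,r$.

Now travel from $v_1$ to $v_2$ along the two geodesics, but take this shortcut instead of passing through $v$. This saves $2r-z\ge r/6$, so $\rho(v_1,v_2)\le\rho(v,v_1)+\rho(v,v_2)-r/6$. Therefore
$$\frac r6\ \le\ \big(\rho(v,v_1)-1\big)+\big(\rho(v,v_2)-1\big)+\big(2-\rho(v_1,v_2)\big)\ \le\ 2E,$$
which proves the claim.

Finally, $S_n$ has $\lfloor n/3\rfloor\ge(n+1)/6$ disjoint triples of leaves, and no pair of nodes is counted for two of them. Hence
$$D(f)\ \ge\ \binom{n+1}2^{-1}\cdot\frac{n+1}6\cdot\frac r{12}=\frac{r}{36\,n}=\frac{1}{72\,n\sqrt{\max(1,-c)}}.\qquad\blacksquare$$

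### B.2 PROOF OF THEOREM 3.2 (THRESHOLD-BASED CURVATURE FOR TREES)

**The embedding** Let $c<0$ and $\theta=\pi/(b+1)$. Working outwards from a root, draw $T_b$ in the plane so that all edges have length 1 and the edges at each node are spaced at equal angles $2\theta$. We need to show that the ends of any path $v_0,\dots,v_k$ with $k\ge2$ are more than 1 apart.

Put $h_i=\cosh\big(\kappa\,\rho(v_0,v_i)\big)$. For $0<i<k$, let $u_-$, $u_+$ and $w$ be the unit vectors at $v_i$ pointing to $v_{i-1}$, $v_{i+1}$ and $v_0$. (If $v_i$ and $v_0$ have the same image, take any unit vector $w$.) By Equation 1,
$$h_{i\pm1}=h_i\cosh\kappa-\sqrt{h_i^2-1}\;\sinh\kappa\;\langle w,u_\pm\rangle .$$
The angle between $u_-$ and $u_+$ is at least $2\theta$, so $\langle w,u_-+u_+\rangle\le|u_-+u_+|\le2\cos\theta$. Adding the two equalities and using $\sqrt{h_i^2-1}\le h_i$, we obtain
$$h_{i-1}+h_{i+1}\ \ge\ 2m\,h_i,\qquad m=\cosh\kappa-\cos\theta\,\sinh\kappa. \tag{3}$$

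The condition $m\ge1$ is equivalent to $\tanh(\kappa/2)\ge\cos\theta$, that is, to $\kappa\ge2\log\cot(\theta/2)$. This is our assumption on $c$. So the sequence $(h_i)$ is convex, and since $h_1>h_0$, it is strictly increasing. Thus $\rho(v_0,v_k)>\rho(v_0,v_1)=1$, and the embedding is perfect.

**The remaining claims** A perfect embedding stays perfect if we pass to a subtree or include the space in one of higher dimension. This gives existence for all $d\ge2$ and both monotonicity statements. For $b\ge2$ we have $\cot(\theta/2)<2(b+1)/\pi<b$, so $C(b,d)\ge-(2\log b)^2$.

In any perfect embedding, the nodes at depth $k$ give at least $b^k$ points that are pairwise more than 1 apart and lie within distance $k$ of the root. For large $k$ this is impossible on a sphere, by compactness. It is also impossible in $\mathbb R^d$, where comparing volumes allows at most $(2k+1)^d$ such points. So no perfect embedding exists for $c\ge0$. $\blacksquare$

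### B.3 PROOF OF PROPOSITION 3.3 (DISTORTION FOR TREES)

Use the embedding and notation of Appendix B.2, now for any $c<0$ and any path of length $k\ge1$.

If $m\ge1$, then $(h_i)$ is increasing, so Equation 3 gives $h_{i+1}\ge(2m-1)h_i\ge mh_i$. Since $h_1=\cosh\kappa\ge m$, we get $h_k\ge m^k$. If $0<m<1$, the same bound holds because $h_k\ge1$. In addition,
$$m\ \ge\ (1-\cos\theta)\cosh\kappa\ \ge\ e^\kappa\sin^2\frac\theta2\ \ge\ \frac{e^\kappa}{(b+1)^2}.$$
Taking logarithms in $e^{\kappa\rho(v_0,v_k)}\ge h_k\ge m^k$, and using the triangle inequality for the upper estimate, we conclude that
$$1-\frac{2\log(b+1)}{\kappa}\ \le\ \frac{\rho(v_0,v_k)}{k}\ \le\ 1.\qquad\blacksquare$$
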